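# Robust Cycles: The Limit Sets of Slow Near-Best-Response Play in Secure Discontinuous Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Walunj, Singhal, Kavitha and Nair proposed the equilibrium cycle as the limit set of oscillating play in discontinuous games. We prove a theorem of this kind and identify the correction that it needs. We study *secure* games, which have compact metric action spaces, locally secure payoffs and continuous value functions. Best responses need not exist. Players choose random near-best responses to actions sampled from memory. If their tolerance vanishes slowly enough and their memory grows at a suitable rate, the set of limit points of play is almost surely equal to a *robust cycle*. This is a minimal closed product set from which small optimization errors cannot carry play far.

One schedule works for all secure games on a common finite-dimensional box whose payoffs are Hölder apart from jumps at ties. Among gradual schedules with well-defined growth rates, those that work for this whole class are exactly those whose memory grows faster than every power of the inverse tolerance and more slowly than $\log t$. In a Baire-generic secure game, the robust cycles are exactly the equilibrium cycles and the pure Nash equilibria. Without genericity, the two notions can differ in both directions.

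## 1. Introduction

A solution concept with a dynamic interpretation makes a claim about where adaptive players end up. In many models of pricing, location and timing, they do not end up at a point. Each player gains by edging past a rival, and this continues until someone prefers to start afresh.

Walunj et al. (2024) introduced the *equilibrium cycle* (EC) to describe the limit set of such play. Its definition is static. They motivate it by informal near-best-response dynamics and relate it to the best response graph in finite games. For the discontinuous games that the concept was designed for, they leave the central question open: is there a learning process whose limit set is the EC? Their leading example shows the difficulty.

**Example 1 (Visibility game; Lotker et al., 2008).** Each of $N\ge2$ firms picks a point of $[0,1]$. A firm earns the distance to the nearest rival on its right, or to $1$ if there is none. It earns zero if it shares its location.

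For two firms, the EC is the square $[0,1/2]^2$. An $\varepsilon$-best response lies within $\varepsilon$ of the rival or of $0$. So if the firms alternate in answering each other's current location, with a vanishing tolerance, all limit points lie on the diagonal or the axes. If the tolerances are summable, play can even stall before reaching $1/2$. To obtain a whole product set as a limit set, we let players respond to remembered actions and balance three requirements.

- *Precision.* The tolerance should vanish, so that errors do not enlarge the limit set.
- *Exploration.* At each tolerance, players should have enough time and memory to find the responses that it permits.
- *Forgetting.* Obsolete actions should eventually leave the memory.

Write $\varepsilon_t$ for the tolerance and $K_t$ for the memory length at date $t$. Both are assumed to change gradually. The classes of games below are defined in Section 2, and our results are as follows.

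1. In every secure game, if $K_t=o(\log t)$ and $\varepsilon_t$ vanishes slowly enough relative to $K_t$, the limit set of play is almost surely equal to a robust cycle (Theorem 1).

2. For *rank-order games*, the secure games that are Hölder apart from jumps at ties, the schedule need not depend on the game. It suffices that
$$\frac{\log K_t}{\log(1/\varepsilon_t)}\to\infty\qquad\text{and}\qquad\frac{K_t}{\log t}\to0. \tag{1}$$
If these two ratios have limits, (1) is also necessary for a schedule to work in all rank-order games (Theorem 2).

3. An EC is a robust cycle exactly when it is robust to small optimization errors. In a Baire-generic secure game, the robust cycles are precisely the ECs and the pure Nash equilibria (Theorem 3). In each of the three discontinuous examples of Walunj et al. (with prices capped in the Bertrand game), the EC is the only robust cycle (Propositions 1 and 2).

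For instance, under (1) the limit set in the $N$-firm visibility game is almost surely the entire cube $[0,1-1/N]^N$, from every initial history.

### 1.1 Related Literature

The closest learning result is due to Hurkens (1995). He shows that forgetful players in a finite game settle in a minimal curb set in the sense of Basu and Weibull (1991); see also Young (1998) and Aurell and Karreskog (2020). We borrow from this work the idea of steering play into a closed set and then clearing the memory. In a finite game, one such episode suffices. Here the closed sets change with the tolerance, and play can slip from one to another while the tolerance falls. Like Walunj et al., we use responses to pure action profiles.

Papadimitriou and Piliouras (2019) argue that a game should be understood through the limit behaviour of its dynamics. Biggar and Papadimitriou (2025, 2026) pursue this for attractors and cycles in finite games. For infinite games, the myopic stable set of Demuynck et al. (2019) exists very generally, but it is defined by the existence of improving paths and not by what a given process does. We know of no earlier theorem that identifies the exact limit set of a learning process across a comparable class of discontinuous games. Our security condition is a local form of the payoff security of Reny (1999), and discontinuities at ties are of the kind studied by Dasgupta and Maskin (1986).

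The robust cycle is an analogue, for product sets and errors in payoff, of the quasi-attractors of a continuous map (Ruelle, 1981; Hurley, 1982). Ruelle, and Jacobs and Schreiber (2006), relate such sets to small bounded noise of a fixed size. Our genericity argument is in the spirit of Akin et al. (2003). The question of which schedules succeed is modelled on simulated annealing (Hajek, 1988), and one of our lower bounds uses the pebbling theorem of Cook (1974).

## 2. Robust cycle: Definition and examples

There are $N\ge2$ players. Player $i$ has a compact metric action space $A_i$ and a bounded Borel payoff $U_i$ on $A=\prod_jA_j$. Products carry the maximum metric. For $x\in A_i$ and $b\in A_{-i}$, define the value, the regret and the $\varepsilon$-best responses by
$$V_i(b)=\sup_xU_i(x,b),\qquad r_i(x,b)=V_i(b)-U_i(x,b),\qquad B_i^\varepsilon(b)=\{x:r_i(x,b)<\varepsilon\}.$$
Put $B^\varepsilon(a)=\prod_iB_i^\varepsilon(a_{-i})$. A *box* is a nonempty product set $E=\prod_iE_i\subset A$.

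**Definition 1 (Equilibrium cycle; Walunj et al., 2024).** A closed box $E$ is *stable* if, for each $i$ and $b\in E_{-i}$, some action in $E_i$ does strictly better against $b$ than every action outside $E_i$. It has *unrest* if, at each $a\in E$, some player has such an action against $a_{-i}$ that also strictly improves on $a_i$. An *EC* is a minimal closed box with both properties.

Stability says that $E_i$ contains an upper contour set $\{y:U_i(y,b)\ge U_i(x,b)\}$. In particular, $E_i$ contains all best responses to $b$, and some $\varepsilon$-best response for every $\varepsilon$.

**Definition 2 (Robust cycle).** A closed box $E$ is *$\varepsilon$-stable* if $B^\varepsilon(a)\subset E$ for all $a\in E$. An *$\varepsilon$-cycle* is a minimal $\varepsilon$-stable box. For nonempty $S\subset A$, let $\langle S\rangle_\varepsilon$ be the smallest $\varepsilon$-stable box containing $S$. A closed box $E$ is *robust* if
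$$E=\bigcap_{\varepsilon>0}\langle E\rangle_\varepsilon .$$
A *robust cycle* is a minimal robust box. It may be a singleton.

By compactness, robustness means that $\varepsilon$-best responses starting in $E$ never leave a prescribed neighbourhood of $E$, once $\varepsilon$ is small.

**Lemma 1.**

(i) *The ECs are the minimal stable boxes that contain no pure Nash equilibrium. An EC lies in every stable box that it meets.*

(ii) *Every $\varepsilon$-stable box is stable. A robust box that lies in every $\varepsilon$-stable box, for every $\varepsilon$, is the only robust cycle.*

(iii) *If $\eta_k\to0$ and $C_k$ is a decreasing sequence of $\eta_k$-cycles, then $\bigcap_kC_k$ is a robust cycle.*

*Proof.* (i) Unrest excludes pure equilibria. Conversely, let $E$ be stable and let player $i$ have a profitable deviation at $a\in E$. The better of this deviation and the action supplied by stability witnesses unrest at $a$. The absence of equilibria passes to sub-boxes, which gives the first claim. Upper contour sets are nested, so a nonempty intersection of two stable boxes is stable. This gives the second.

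(ii) The set $B_i^\varepsilon(b)$ contains an upper contour set. The second claim holds because every robust box is an intersection of $\varepsilon$-stable boxes.

(iii) The intersection $E$ is robust because $\langle E\rangle_{\eta_k}\subset C_k$. If $F\subset E$ is robust, then $\langle F\rangle_{\eta_k}=C_k$ by minimality. Hence $F=E$. ∎

**Definition 3 (Secure game).** A game is *secure* if, for each $i$:

- the value $V_i$ is continuous;
- for all $(x,b)$ and $\delta>0$, every neighbourhood of $x$ contains an $x'$ such that $U_i>U_i(x,b)-\delta$ on a neighbourhood of $(x',b)$.

Continuous games are secure. Let $H_i^\varepsilon$ be the interior of $\{r_i<\varepsilon\}$ in $A$, and let $H_i^\varepsilon(b)\subset A_i$ be its section at $b$. In a secure game,
$$H_i^\varepsilon(b)\text{ is open, nonempty, and dense in }B_i^\varepsilon(b). \tag{2}$$

**Definition 4 (Rank-order game).** A secure game is a *rank-order game* if it has two further properties.

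- All players have the action set $X=X_1\times\dots\times X_d$, where each $X_l\subset\mathbb R$ is a finite union of compact intervals and points.
- There are $\Lambda$ and $\theta\in(0,1]$ such that $|U_i(a)-U_i(a')|\le\Lambda\|a-a'\|^\theta$ whenever $a$ and $a'$ have the same *sign pattern for $i$*. This pattern lists the signs, in $\{-,0,+\}$, of $a_i^l-a_j^l$ for all $j\ne i$ and all coordinates $l$.

Walunj et al. state without proof that the cube in the next result is an EC for general $N$.

**Proposition 1.** *The visibility game is a rank-order game. The cube $E=[0,1-1/N]^N$ is its only robust cycle and its only EC.*

*Proof.* The rivals cut $[0,1]$ into at most $N$ gaps, and $V_i$ is the length of a longest gap. So $V_i$ is continuous and at least $1/N$. Payoffs are nonnegative, vanish at ties, and are Lipschitz on each sign pattern. Hence the game is a rank-order game.

Every $\varepsilon$-best response is below $1-1/N+\varepsilon$, so $E$ is robust. It is also stable. Actions outside $E_i$ earn less than $1/N$, and either $V_i>1/N$, or there are $N$ equal gaps and the action $0$ earns $1/N$. Only the action $0$, when unshared, can attain $V_i$, so there is no pure equilibrium. By Lemma 1, it remains to show that every stable box $F$ contains $E$.

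For $b\in F_{-i}$, the closed set $F_i$ contains an upper contour set. It therefore contains the left end of the leftmost longest gap. If the longest gap is unique and its left end $y$ is occupied by a rival, then $F_i$ contains an interval $[y,y+\delta]$.

Choose $a\in F$ with the fewest distinct nonzero locations. No firm is alone at a nonzero location, since moving it to the left end just described would reduce that number. Thus all firms face the same gaps, and $D=\bigcap_iF_i$ is nonempty.

Place all rivals at $y\in D$. If $y<1/2$, then $D$ contains a larger point, and if $y\ge1/2$, then $0\in D$. Taking $y=\max D$ shows that $0\in D$. Now let $[0,y]$ be the largest initial interval in $D$. If $y<1-1/N$, rivals at $jy/(N-1)$, $1\le j\le N-1$, leave $[y,1]$ as the unique longest gap. This contradicts the maximality of $y$. ∎

The other two discontinuous examples of Walunj et al. are symmetric duopolies.

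**Example 2 (Bertrand duopoly).** A firm either opts out by playing $n_o<0$ and earns $0$, or sets a price $p\in[0,\alpha]$. We cap prices at $\alpha$, where demand vanishes. Let $\pi(p)=(p-c)(\alpha-p)-O_c$, with $c,O_c>0$ and $\alpha>c+2\sqrt{O_c}$. An operating firm earns $\pi(p)$ if it is cheaper or alone, $-O_c$ if it is dearer, and the average of the two at a tie. Let $\ell$ be the smaller root of $\pi$ and $h$ its maximizer. Put $E=([\ell,h]\cup\{n_o\})^2$.

**Example 3 (Pricing game).** A firm with price $p\in[0,a_M]$ earns $f(p)$ if it is cheaper, $g(p)$ if it is dearer, and the average at a tie. Both functions are continuous, $f$ is strictly increasing, $g$ is strictly concave, $f(0)=g(0)$, and $f>g$ elsewhere. Suppose the maximizer $h$ of $g$ is positive. Put $\ell=f^{-1}(g(h))\in(0,h)$ and $E=[\ell,h]^2$.

**Proposition 2.** *Both games are secure, and in each the box $E$ is the only robust cycle and the only EC. Example 2 is a rank-order game, and so is Example 3 if $f$ and $g$ are Hölder.*

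*Proof.* The values against a price $q$ are $\max\{0,\pi(\min(q,h))\}$ and $\max\{f(q),g(h)\}$, respectively. Payoffs are continuous off ties, and at a tie some available side has a limiting payoff at least as large. Hence both games are secure, and the rank-order claims follow from the formulas.

Against $q\in(\ell,h]$, the value is approached by undercutting and is not attained. A slight undercut beats every action outside $E_i$. In Example 2, the unique best responses to $\ell$ and $n_o$ are $n_o$ and $h$. In Example 3, the unique best response to any $q\le\ell$ is $h$. So $E$ is stable and contains no pure equilibrium.

If one component of a stable box contains $q\in(\ell,h]$, then the other contains an interval $[q-\delta,q]$. By symmetry and closedness, both contain $[\ell,q]$. Together with the best responses just listed, this shows that a stable box contains $E$ as soon as one of its components meets $E_i$.

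In Example 2, for small $\varepsilon$, an $\varepsilon$-best price $p$ is not the dearer price and satisfies $\pi(p)>-\varepsilon$. If $p>h$, it also satisfies $\pi(p)>\pi(h)-\varepsilon$. So $\varepsilon$-best responses approach $E_i$ uniformly as $\varepsilon\to0$. Hence $E$ is robust and meets every stable box.

In Example 3, an $\varepsilon$-best response $p$ to $q$ satisfies either $p\le q$ and $f(p)>f(\ell)-\varepsilon$, or $g(p)>g(h)-\varepsilon$. So every closed $\delta$-neighbourhood of $E$ is $\varepsilon$-stable for small $\varepsilon$, and $E$ is robust. A stable box contains an undercut of each of its prices above $\ell$. Its lowest price is therefore at most $\ell$, so one component contains $h$. Lemma 1 completes the proof. ∎

In a finite game, $B_i^\varepsilon$ is the best response correspondence for small $\varepsilon$. There the robust cycles are the minimal stable boxes, and they include all ECs.

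## 3. Connection with game dynamics

A *schedule* consists of positive tolerances $\varepsilon_t\downarrow0$ and positive integers $K_t$ such that
$$\varepsilon_t-\varepsilon_{t+1}=O(1/t),\qquad K_t\le K_{t+1}\le K_t+1 .$$
At date $t\ge1$, the players remember the profiles $a(t-K_t),\dots,a(t-1)$. The initial history is arbitrary. A *conjecture* of player $i$ assigns to each opponent one of that opponent's remembered actions.

Fix a secure game and a probability measure $\mu_i$ of full support on each $A_i$. In rank-order games we also require that, for some $D$, every ball of radius $\rho\le1/2$ in $X$ has mass at least $\rho^D$. Normalized products of Lebesgue measures, with atoms at isolated points, qualify.

**Definition 5 (Near-best-response dynamic).** Fix $\kappa\in(0,1]$. At each date, each player is selected with probability $\kappa$. A selected player draws a uniform remembered date for each opponent, which gives a conjecture $b$. She then draws her action from $\mu_i$ conditioned on $B_i^{\varepsilon_t}(b)$. All these draws use fresh independent randomness.

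An unselected player either repeats one of her remembered actions or plays an $\varepsilon_t$-best response to some conjecture. She may choose by any measurable rule that does not anticipate future draws.

The conditioning is well defined by (2). The *limit set* $L$ is the set of accumulation points of $(a(t))$. Suppose that all profiles remembered at date $t$ lie in one $\eta$-stable box, with $\eta\ge\varepsilon_t$. Then all later profiles lie in it too, and we say that play is *absorbed* there.

### 3.1 Limit sets in secure games

We first describe finite sequences of choices that steer play. Let $Q$ be an open box. A *plan from $Q$ with tolerance $\eta$* is a finite list of *moves* $(i,O)$, with $O\subset A_i$ open and nonempty. Each move satisfies one of two conditions:

- $O\subset Q_i$; or
- there are earlier moves $(j,O_j)$, one for each $j\ne i$, such that $O\subset B_i^\eta(b)$ for all $b\in\prod_{j\ne i}O_j$.

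The plan *enters* a box $Q'$ if each player $i$ has a move with $O\subset Q_i'$. It has *size at most $n$* if it has at most $n$ moves, each with $\mu_i(O)\ge1/n$.

A *$\zeta$-net* is a finite family $\mathcal Q$ of open boxes of diameter at most $\zeta$, with dense union, such that every $B^{\zeta/4}(a)$ contains a member of $\mathcal Q$.

**Lemma 2.** *A secure game has a $\zeta$-net for every $\zeta>0$. For an open box $Q$, the set $\langle Q\rangle_\eta$ is the closure of an open box. Every open box that meets it is entered by a plan from $Q$ with tolerance $\eta$.*

*Proof.* Given $a$, choose $x_i\in H_i^{\zeta/4}(a_{-i})$ for each $i$. A small open box around $x$ lies in $B^{\zeta/4}(a')$ for all $a'$ near $a$. By compactness, finitely many such boxes serve for all $a$. Adding a finite cover of $A$ by small open boxes gives a net.

Let $S_i$ be the union of the sets $O$ over all moves $(i,O)$ of all plans from $Q$ with tolerance $\eta$. Then $S=\prod_iS_i$ is an open box with $Q\subset S\subset\langle Q\rangle_\eta$. Plans can be concatenated, and a nonempty open subset of a move can be appended as a new move.

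Let $b\in\overline{S}_{-i}$ and $x\in H_i^\eta(b)$. Choose an open box $O\times\prod_{j\ne i}P_j\subset H_i^\eta$ around $(x,b)$. Each $P_j$ meets $S_j$, so a single plan has a move inside each $P_j$. Appending $(i,O)$ shows that $x\in S_i$. By (2), $\overline S$ is $\eta$-stable, so it equals $\langle Q\rangle_\eta$. An open box that meets $\overline S$ also meets $S$, and the same concatenation gives a plan that enters it. ∎

The next lemma finds, at every scale, a range of tolerances over which reachability within the net does not change. Play will settle while the tolerance crosses this range.

**Lemma 3.** *Consider a secure game, and let $k\ge1$ and $\zeta=2^{-k}$. There are a $\zeta$-net $\mathcal Q$, levels $\zeta/2\le\eta<\eta'\le\zeta$ and an integer $n=n_k$ with the following properties.*

(i) *$|\mathcal Q|\le n$ and $\eta'-\eta\ge1/n$.*

(ii) *If $Q,Q'\in\mathcal Q$ and $Q'$ meets $\langle Q\rangle_\eta$, then some plan from $Q$ with tolerance $(\eta+\eta')/2$ and size at most $n$ enters $Q'$.*

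(iii) *For each $Q\in\mathcal Q$, the box $\langle Q\rangle_\eta$ contains a member of $\mathcal Q$ that lies in an $\eta'$-cycle.*

(iv) *Each $\eta'$-cycle $T$ contains a member of $\mathcal Q$. For all such members $Q$, the box $\langle Q\rangle_\eta$ is one and the same $\eta$-cycle $C\subset T$.*

*Proof.* Take any $\zeta$-net. The relation $\{(Q,Q'):Q'\subset\langle Q\rangle_\lambda\}$ on $\mathcal Q$ increases with $\lambda$. Among $|\mathcal Q|^2+2$ equally spaced levels spanning $[\zeta/2,\zeta]$, two consecutive levels $\eta<\eta'$ must give the same relation. Thus
$$Q'\subset\langle Q\rangle_{\eta'}\ \Longrightarrow\ Q'\subset\langle Q\rangle_\eta,\qquad\text{and}\qquad\eta'-\eta=\frac{\zeta}{2(|\mathcal Q|^2+1)}. \tag{3}$$
There are finitely many pairs $(Q,Q')$, so Lemma 2 gives (i) and (ii) for large $n$.

Every $\lambda$-stable box with $\lambda\ge\zeta/4$ contains a member of $\mathcal Q$. Hence an inclusion-minimal box among the finitely many $\langle Q'\rangle_{\eta'}$ with $Q'\subset\langle Q\rangle_{\eta'}$ is an $\eta'$-cycle. With (3), this proves (iii).

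If members $Q,Q'$ lie in $T$, then $\langle Q\rangle_{\eta'}=T\supset Q'$, so $Q'\subset\langle Q\rangle_\eta$ by (3). By symmetry, these members all generate the same $\eta$-stable box $C$. Any $\eta$-stable sub-box of $C$ contains one of them, so $C$ is minimal. ∎

Define $\Phi(\varepsilon)=\max\{n_k^2:k\ge1,\ 2^{-k}\ge\varepsilon\}$, with $\Phi(\varepsilon)=1$ for $\varepsilon>1/2$. This function depends only on the game and the measures $\mu_i$.

**Theorem 1.** *Consider a secure game and a schedule such that $K_t=o(\log t)$ and $K_t\ge\Phi(\varepsilon_t)$ for all large $t$. Every near-best-response dynamic has the following properties.*

(i) *From every initial history, the limit set $L$ is almost surely a robust cycle.*

(ii) *If the initial history lies in a robust cycle $E$, then $L$ lies in any given neighbourhood of $E$ with positive probability. In particular, $L=E$ with positive probability if some neighbourhood of $E$ contains no other robust cycle.*

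*Proof.* Fix a large $k$ and use the notation of Lemma 3. Note that $n\ge2/\zeta$. Let $\sigma$ and $\tau$ be the first dates at which $\varepsilon_t\le\eta'$ and $\varepsilon_t\le\eta$, respectively. Both tend to infinity with $k$, and $K_t\ge n^2$ for $t\ge\sigma$.

For $s\in\{\sigma,\tau\}$, consider the window $W_s=[s,s+\sqrt s\,]$. Throughout this window, $\varepsilon_t\ge\varepsilon_{s-1}-O(s^{-1/2})$. Since $n^2\le K_s=o(\log s)$, the error term is $o(1/n)$. Therefore
$$\tfrac12(\eta+\eta')\le\varepsilon_t\le\eta'\ \text{ on }W_\sigma,\qquad\zeta/4\le\varepsilon_t\le\eta\ \text{ on }W_\tau. \tag{4}$$
In particular, $W_\sigma$ precedes $W_\tau$. When working in $W_s$, put $K=K_{2s}$, so that $n^2\le K=o(\log s)$. The next two estimates hold conditionally on any past.

*Following a plan.* Let $a$ be the latest profile, and let $Q\subset B^{\zeta/4}(a)$. Take a plan from $Q$ of size at most $n$ that enters $Q'$, with tolerance at most $\min_{W_s}\varepsilon_t$.

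A move $(i,O)$ is executed if player $i$ is selected, draws suitable dates, and draws an action in $O$. The suitable dates are the date of $a$ if $O\subset Q_i$, and otherwise the dates at which the supporting moves were executed. These dates are still remembered, because $K_t\ge n+1$. Each execution therefore has conditional probability at least $\kappa K^{1-N}/n$.

Execute one move per period. In one further period, let every player execute her move inside $Q'_i$. A profile in $Q'$ then appears within $n+1$ periods, with probability at least
$$(\kappa K^{1-N}/n)^{n+N}\ge\exp\big(-O(\sqrt K\log K)\big).$$

*Clearing the memory.* Suppose the latest profile lies in a box that is $\varepsilon_t$-stable throughout the window. In the $j$th of the next $K$ periods, require that all players be selected and draw only from the last $j$ dates. Then all these profiles lie in the box, and play is absorbed. This has probability at least
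$$\prod_{j=1}^K\kappa^N(j/K)^{N(N-1)}\ge\kappa^{NK}e^{-N^2K}.$$

A trial consisting of a plan and a clearing takes at most $2K$ periods. It succeeds with probability at least $e^{-O(K)}=s^{-o(1)}$. Half a window has room for $s^{1/2-o(1)}$ consecutive trials. For large $k$, they all fail with probability at most $\exp(-s^{1/3})$. We apply this three times, using (4).

*Step 1: absorption.* From any latest profile $a$, choose a member $Q\subset B^{\zeta/4}(a)$ of the net. Parts (ii) and (iii) of Lemma 3 give a plan from $Q$ into an $\eta'$-cycle. So, except with probability $\exp(-\sigma^{1/3})$, play is absorbed in some $\eta'$-cycle $T$ during the first half of $W_\sigma$. Let $C\subset T$ be given by Lemma 3(iv).

*Step 2: exploration.* Now the latest profile $a$ is always in $T$. Any member $Q\subset B^{\zeta/4}(a)$ lies in $T$, so $\langle Q\rangle_\eta=C$. By Lemma 3(ii), every member of $\mathcal Q$ that meets $C$ is visited during the second half of $W_\sigma$, except with probability $n\exp(-\sigma^{1/3})$.

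*Step 3: confinement.* During $W_\tau$, any member $Q\subset B^{\zeta/4}(a)$ still lies in $T$, and hence in $C$. The $N$ moves $(i,Q_i)$ form a plan at any tolerance. Its size is at most $n$, by Lemma 3(ii) with $Q'=Q$. Since $\varepsilon_t\le\eta$, play is absorbed in $C$, except with probability $\exp(-\tau^{1/3})$.

The total failure probability is at most $(n+2)\exp(-\sigma^{1/3})$. For large $k$ we have $\log\sigma\ge n^2\ge4^k$, so these bounds are summable in $k$. By the Borel–Cantelli lemma, almost surely all three steps succeed for all large $k$. Write $C_k$, $\eta_k$ and $\sigma_k$ for the objects at stage $k$.

Step 3 gives $L\subset C_k$. Thus $C_k\cap C_{k+1}$ is nonempty, and it is $\eta_{k+1}$-stable because $\eta_{k+1}\le\eta_k$. By minimality, $C_{k+1}\subset C_k$.

The box $C_k$ is the closure of an open set, and the net is finite with dense union. So each point of $C_k$ lies in the closure of a member that meets $C_k$. By Step 2, the point is within $2^{-k}$ of a profile played after $\sigma_k$. Hence $L=\bigcap_kC_k$, taken over large $k$, and Lemma 1(iii) proves (i).

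For (ii), choose $\varepsilon$ such that $\langle E\rangle_\varepsilon$ lies in the given neighbourhood. Only finitely many dates have $\varepsilon_t>\varepsilon$. With positive probability, at each of them all players are selected and draw $\varepsilon$-best responses. Play is then absorbed in $\langle E\rangle_\varepsilon$. ∎

Every secure game admits such a schedule. Take $K_t=\lceil\sqrt{\log(t+1)}\,\rceil$. Hold the tolerance at $2^{-k}$ until $K_t\ge\Phi(2^{-k-1})$, and then lower it to $2^{-k-1}$ in steps of at most $1/t$. In particular, every secure game has a robust cycle.

### 3.2 Universal schedules in rank-order games

The schedule in Theorem 1 depends on the game through $\Phi$. To remove this dependence we need short plans. Simply rounding a long plan to a grid does not work, because rounding can change who is ahead.

**Lemma 4.** *In a rank-order game, Lemma 3 holds with $n_k\le2^{pk}$ for some constant $p$. Hence $\Phi(\varepsilon)\le\varepsilon^{-2p}$ for $\varepsilon\le1/2$.*

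*Proof.* An *endpoint* is an endpoint of a connected component of $X_l$. Constants may depend on the game, and "polynomial" means polynomial in $1/\zeta$.

*Step 1: the values are Hölder.* Let $b,b'$ be so close that the segment between them lies in $A_{-i}$. In each coordinate, consider the weak order of the opponents' entries and the endpoints. The segment splits into a bounded number of pieces on which all these orders are constant.

Take two points of one piece. In each coordinate, an increasing piecewise linear bijection of $X_l$ fixes the endpoints and carries one list of entries to the other. These maps preserve sign patterns and move no action farther than the distance between the two points. So $V_i$ satisfies the Hölder bound on each piece. By continuity, $|V_i(b)-V_i(b')|=O(\|b-b'\|^\theta)$.

*Step 2: near-best responses are thick.* Fix $b$ and a small $\rho>0$. In each coordinate, group the opponents' entries and the endpoints into clusters by linking numbers at distance at most $\rho$. Each cluster has at most one endpoint and has diameter at most $N\rho$. Collapse it to one of its members, choosing the endpoint if there is one. This gives $b'\in A_{-i}$ with $\|b-b'\|\le N\rho$.

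By (2), there is an action $x$ with $r_i(x,b')<\rho^\theta$ such that each $x^l$ is either isolated in $X_l$ or distinct from all the collapsed points. In the first case, put $J_l=\{x^l\}$. In the second, $x^l$ lies between two consecutive collapsed points, whose clusters are separated by a gap longer than $\rho$. Let $J_l\subset X_l$ be an open interval of length $\rho$ in this gap, within $(N+1)\rho$ of $x^l$.

For $y\in\prod_lJ_l$, the profiles $(y,b)$ and $(x,b')$ have the same sign pattern for $i$. By Step 1, $r_i(y,b)=O(\rho^\theta)$, uniformly in $b$.

*Step 3: a polynomial net.* Cut each nondegenerate component of each $X_l$ into equal open intervals, whose length is a small constant multiple of $\zeta^{1/\theta}$ up to a factor of two. A *cell* is a product of such intervals and isolated points. By Step 2, the boxes whose components are cells form a $\zeta$-net $\mathcal Q$ of polynomial cardinality. Use this net in Lemma 3. By (3), $1/(\eta'-\eta)$ is polynomial.

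*Step 4: short plans.* Subdivide each interval equally to obtain polynomially many *fine cells*. By Step 1, we can arrange that $r_i$ varies by less than $(\eta'-\eta)/2$ over profiles that lie in one box of fine cells and have the same sign pattern for $i$. Let $R$ be the number of pairs consisting of a player and a fine cell.

Given $Q\in\mathcal Q$, list first the pairs $(i,F)$ with $F\subset Q_i$. Then keep adding an unlisted pair $(i,F)$ whenever there are listed pairs $(j,F_j)$, $j\ne i$, and a *witness*
$$(x,b)\in H_i^\eta\cap\Big(F\times\prod_{j\ne i}F_j\Big).$$
Since $H_i^\eta$ is open, we may assume that $x^l\ne b_j^l$ whenever the side $F^l$ is an interval. When no pair can be added, let $S_i$ be the union of the cells listed for $i$.

Suppose $b\in\overline S_{-i}$, and $x\in H_i^\eta(b)$ lies in a fine cell. Perturbing $b$ into $S_{-i}$ shows that this cell is listed. Such actions $x$ are dense in $B_i^\eta(b)$. Hence $\overline S$ is $\eta$-stable and contains $\langle Q\rangle_\eta$. It follows that if $Q'\in\mathcal Q$ meets $\langle Q\rangle_\eta$, then each $Q'_i$ contains a cell listed for $i$.

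We now turn the list into a plan. Split each interval side of a fine cell into $2R+1$ equal open *slots*, numbered $-R,\dots,R$ from left to right. A side that is a point is a single slot, numbered $0$. For the $m$th listed pair, take as moves all products of its slots whose numbers have absolute value at most $R-m$.

The moves from the initial pairs lie in $Q$. Consider a move from a later pair $(i,F)$, with its cells $F_j$ and its witness. Choose a supporting move in each $F_j$ coordinate by coordinate.

- If $F_j^l$ and $F^l$ are the same interval, take the slot adjacent to that of the given move, on the side on which $b_j^l$ lies relative to $x^l$.
- Otherwise take slot $0$. In this case the cells already determine the sign.

These moves are available because $(j,F_j)$ was listed earlier. Every resulting profile has the sign pattern of the witness, so its regret is below $(\eta+\eta')/2$.

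We have built a plan that enters $Q'$ and has at most $R(2R+1)^d$ moves. Each move contains a ball of inverse polynomial radius, so it has inverse polynomial measure. ∎

Call a schedule *universal* if $L$ is almost surely a robust cycle in every rank-order game, for every near-best-response dynamic and every initial history. The number of players, the dimension and the Hölder constants are all arbitrary.

**Theorem 2.**

(i) *Every schedule satisfying (1) is universal. An example is $\varepsilon_t=1/\log\log(t+2)$ and $K_t=\lceil\sqrt{\log(t+1)}\,\rceil$.*

(ii) *A schedule is not universal if $\limsup\log K_t/\log(1/\varepsilon_t)<\infty$, or if $\liminf K_t/\log t>0$. Hence, when both ratios have limits in $[0,\infty]$, universality is equivalent to (1).*

(iii) *For every schedule, there are a continuous three-player game with action sets $[0,1]$ and an initial history from which $L$ is never a robust cycle.*

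*Proof.* Part (i) follows from Theorem 1 and Lemma 4. We prove the rest with two constructions.

**Too little memory.** The *pyramid* with $h$ sources has as nodes the integer intervals in $\{1,\dots,h\}$. Its sources are the singletons and its apex is $[1,h]$. The parents of $[p,q]$, for $p<q$, are $[p,q-1]$ and $[p+1,q]$. In the pebble game, a pebble may be placed on a source or on a node whose parents both carry pebbles, and may be removed at any time. Cook (1974) shows that pebbling the apex, starting from an empty pyramid, requires at least $h$ pebbles at some moment.

Let $P_k$ be the pyramid with $2^k$ sources. Identify the nodes of $P_1,P_2,\dots$, in order, with the numbers $1/3,1/4,\dots$. Declare both parents of each source of $P_1$ to be the node $1/2$, and both parents of each source of $P_{k+1}$ to be the apex of $P_k$. Let $\Gamma\subset[0,1]^3$ be the compact set of the following *rules*:

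1. $(v;p,q)$, where $v$ is a pyramid node with parents $p,q$, in either order;
2. $(0;0,0)$ and $(1;0,0)$;
3. $(1/2;y,z)$, where $\min(y,z)\le3/4$;
4. $(1;y,z)$, where $\min(y,z)\ge3/4$.

For a continuous, strictly increasing $\omega$ with $\omega(0)=0$, set
$$U_i(a)=-\omega\big(\operatorname{dist}((a_i;a_{-i}),\Gamma)\big).$$
Then $V_i=0$, and the rules describe the best responses.

Each component of a stable box contains $1/2$ or $1$. If one contains $1/2$, then all do. They then contain all nodes by induction, $0$ by closedness, and therefore $1$. So every stable box contains $\mathbf 1=(1,1,1)$. Also, $[1-\delta,1]^3$ is $\omega(\delta)$-stable for $\delta\le1/8$. Thus $\{\mathbf 1\}$ is the only robust cycle.

Let $Z=\{0\}\cup\{1/m:m\ge1\}$, and let $\gamma(v)$ be the distance from a node $v$ to the rest of $Z$. Since $|P_k|\le4^k$, we have $\gamma\ge16^{-k-1}$ on $\{1/2\}\cup P_1\cup\dots\cup P_k$. Call $x$ a *copy* of $v$ if $|x-v|<\gamma(v)/4$.

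Let $k(t)$ be the least $k$ with $2^k>3K_t+3$, and put $\delta_t=16^{-k(t)-1}/4$. Choose $\omega$ so that $\omega(\delta_t)\ge\varepsilon_t$ for all $t$. For an arbitrary schedule, we can take
$$\omega(\delta)=\delta+\sup_t\varepsilon_t\min(1,\delta/\delta_t),$$
which is continuous because $\varepsilon_t\to0$. If the first ratio in (1) has finite upper limit, then $K_t=O(\varepsilon_t^{-p})$ for some $p\ge1$, and so $1/\delta_t=O(\varepsilon_t^{-4p})$. In that case take $\omega(\delta)=\Lambda\delta^{1/(4p)}$ with $\Lambda$ large, which gives a rank-order game.

Start from the history in which all actions are $1/2$. We claim that every action up to date $t$ is a copy of a node of $\{1/2\}\cup P_1\cup\dots\cup P_{k(t)}$ other than the apex of $P_{k(t)}$.

Assume this for earlier dates, and recall that $k(t)$ is nondecreasing. Repeated actions satisfy the claim. Any other action $x$ at date $t$ responds to copies $y,z$ of permitted nodes $p,q$, and $(x;y,z)$ is within $\delta_t$ of a rule. The rule is not of type 4, because all copies are below $13/24$. If it is of type 3, then $x$ is a copy of $1/2$.

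Otherwise the last two entries of the rule belong to $Z$ and are within $\gamma(p)/2$ of $p$ and $\gamma(q)/2$ of $q$. They must equal $p$ and $q$. So $x$ is a copy of a node with parents $p,q$, and this node lies in $P_1\cup\dots\cup P_{k(t)}$.

It remains to exclude the apex. At each date up to $t$, put pebbles on the nodes of $P_{k(t)}$ that have a remembered copy. Process the three new actions one at a time, and forget old actions afterwards. This is a legal pebbling with at most $3K_t+3<2^{k(t)}$ pebbles, so it does not reach the apex. The claim follows.

Play therefore stays below $13/24$ forever, and $L\ne\{\mathbf 1\}$. This proves (iii) and the first case of (ii).

**Too much memory.** Suppose $K_t\ge c\log(t+1)$ for all $t$, with $c>0$. Let $A_i=\{0,1\}$ and $U_i(a)=\prod_ja_j$. The action $1$ is always a best response, and the all-ones profile is a strict equilibrium. So this profile forms the only robust cycle. Take $\kappa=1$, uniform measures $\mu_i$, and an initial history of zeros.

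Suppose at most three quarters of the $NK_t$ remembered actions are ones. By the arithmetic–geometric mean inequality, a given player's conjecture is all ones with probability at most
$$\Big(\frac{3N}{4(N-1)}\Big)^{N-1},$$
which is at most $1/5$ for large $N$. Against any other conjecture she is indifferent. So she plays $1$ with probability at most $3/5$.

We can therefore couple play with independent Bernoulli$(3/5)$ variables $\xi_i(t)$, defined also at the initial dates, so that $a_i(t)\le\xi_i(t)$ for as long as the three-quarters bound holds. By Hoeffding's inequality, the average of the $\xi$'s over all players and the dates remembered at $t$ exceeds $3/4$ with probability at most
$$e^{-NK_t/25}\le(t+1)^{-cN/25}.$$
For large $N$, these bounds sum to less than $1/2$. So with probability at least $1/2$, at least a quarter of the remembered actions are zeros at every date. Since $K_t\to\infty$, zero is then played infinitely often, and $L$ is not the robust cycle. ∎

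## 4. Connection with the equilibrium cycle

Theorem 1 reduces the dynamic interpretation of the EC to a static question: when do ECs and robust cycles agree? The next two examples show that neither notion includes the other.

**Example 4 (A limit set in a game with no EC).** In the two-firm visibility game, let each firm also choose a useless expenditure in $[0,1]$, which is subtracted from its payoff. This is a rank-order game with no pure equilibrium. The box $([0,1/2]\times\{0\})^2$ is robust. The zero-expenditure part of any $\varepsilon$-stable box is $\varepsilon$-stable in the original game. So, by the proof of Proposition 1, this box is the only robust cycle.

There is no EC. The box $([0,1]\times[0,\delta])^2$ is stable and meets every stable box, so by Lemma 1 an EC would have zero expenditure throughout. But every stable box contains a location below $1/2$. Against that location, every upper contour set includes actions with positive expenditure.

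**Example 5 (An EC that is not robust).** On $[-1,1]^2$, let $U_1=-|a_1+a_2^3|$ and $U_2=-|a_2-a_1^3|$. Then $\{-1,1\}^2$ is an EC. Any $\varepsilon$-stable box around it contains an action of modulus less than one. By repeated best responses and closedness, it contains the origin. So this EC is not robust.

In the sense of Baire category, both examples are exceptional. Fix the action spaces, and let $\mathcal S$ be the set of secure games with the supremum distance on payoffs. Both conditions of Definition 3 pass to uniform limits, so $\mathcal S$ is a complete metric space.

**Theorem 3.**

(i) *An EC is a robust cycle if and only if it is robust.*

(ii) *For every game in a dense $G_\delta$ subset of $\mathcal S$, the robust cycles are exactly the ECs and the singletons consisting of a pure Nash equilibrium. In each such game, under the hypotheses of Theorem 1, play almost surely either converges to a pure Nash equilibrium or has an EC as its exact limit set.*

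*Proof.* (i) Let $E$ be a robust EC, and let $F\subset E$ be robust. Each $\langle F\rangle_\varepsilon$ is stable and meets $E$, so it contains $E$ by Lemma 1. Hence $F=E$. The converse holds by definition.

(ii) Call a game *$m$-separated* if there are finite families $\mathcal P_i$ of pairwise disjoint nonempty compact subsets of $A_i$ of diameter less than $1/m$, maps $f_i:\prod_{j\ne i}\mathcal P_j\to\mathcal P_i$, and an $\varepsilon>0$, such that:

- $B_i^\varepsilon(b)\subset\bigcup\mathcal P_i$ for all $b\in A_{-i}$;
- for each $P\in\prod_{j\ne i}\mathcal P_j$, viewed as a subset of $A_{-i}$, we have $B_i^\varepsilon(b)\subset f_i(P)$ for all $b\in P$, and the supremum of $r_i$ on $f_i(P)\times P$ is less than $1/m$.

This property is open, since a small perturbation preserves it with $\varepsilon$ halved.

*Density.* Fix a secure game and $0<\delta<1/(2m)$. By (2) and compactness, some finite set $F_i\subset A_i$ meets every section $H_i^\delta(b)$. For each $b\in F_{-i}$, choose $\varphi_i(b)\in F_i\cap H_i^\delta(b)$. Let $\mathcal P_i$ consist of closed balls around the points of $F_i$, and let $f_i$ be the map induced by $\varphi_i$. For a small enough radius, the balls are disjoint, their diameters are below $1/m$, and $f_i(P)\times P\subset H_i^\delta$ for all $P$.

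Let $\Omega_i$ be the set of $(x,b)\in H_i^\delta$ such that $x$ is interior to a member of $\mathcal P_i$, and is interior to $f_i(P)$ if $b\in P$. This set is open and has a nonempty section at every $b$. So there is a continuous $\psi_i:A\to[0,1]$ that vanishes off $\Omega_i$ and satisfies $\max_x\psi_i(x,b)=1$ for all $b$. Indeed, take the distance to $A\setminus\Omega_i$ and divide by its maximum over $x$, or take $\psi_i=1$ if $\Omega_i=A$. Define
$$U_i'=\max\big\{U_i,\ V_i+\delta-(\delta+\sup r_i)(1-\psi_i)\big\}.$$

The second term is continuous and the new value is $V_i+\delta$, so the new game is secure. Off $\Omega_i$ we have $U_i'=U_i$. On $H_i^\delta$ we have $V_i-\delta<U_i\le U_i'\le V_i+\delta$. Hence payoffs have moved by at most $2\delta$, the new regret is below $\delta$ only on $\Omega_i$, and it is at most $2\delta$ on $f_i(P)\times P$. The new game is $m$-separated.

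By Baire's theorem, the games that are $m$-separated for all $m$ form a dense $G_\delta$ set. Fix such a game, with data $\mathcal P_i^m$, $f_i^m$ and $\varepsilon^m$. Put $Y_i=\bigcap_m\bigcup\mathcal P_i^m$ and $Y=\prod_iY_i$.

*Best responses.* For any $b$, the nested compact sets $\overline{B_i^\varepsilon(b)}$ have a nonempty intersection, which lies in $Y_i$. If $E$ is stable and $b\in E_{-i}$, then $E_i$ meets each of these sets. So every stable box meets $Y$.

Now let $b\in Y_{-i}$, and let $P^m$ be the product at level $m$ that contains $b$. The intersection above lies in $f_i^m(P^m)$ for every $m$. It is therefore a single point $\beta_i(b)\in Y_i$, whose regret is below every $1/m$. This point is the unique best response to $b$.

*Invariant boxes.* Call a closed box $M\subset Y$ *invariant* if $\beta_i(M_{-i})\subset M_i$ for all $i$. Invariant boxes are stable, and $E\cap Y$ is invariant whenever $E$ is stable. So the minimal stable boxes are the minimal invariant boxes.

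Invariant boxes are also robust. Let $M_i^m$ be the union of the members of $\mathcal P_i^m$ that meet $M_i$. If $b\in M_{-i}^m$, then the product $P$ containing $b$ also contains some $b'\in M_{-i}$. Since $\beta_i(b')\in f_i^m(P)\cap M_i$, we get
$$B_i^{\varepsilon^m}(b)\subset f_i^m(P)\subset M_i^m.$$
Thus $M^m$ is $\varepsilon^m$-stable, contains $M$, and lies within $1/m$ of it.

If $E$ is robust, then $E\cap Y=\bigcap_\varepsilon(\langle E\rangle_\varepsilon\cap Y)$ is a nested intersection of invariant boxes, so it is invariant. Hence the robust cycles, too, are the minimal invariant boxes. They therefore coincide with the minimal stable boxes.

Finally, every pure Nash equilibrium lies in $Y$ and forms an invariant singleton. A minimal stable box is thus either such a singleton or free of pure equilibria. By Lemma 1(i), boxes of the latter kind are exactly the ECs. The statement about play follows from Theorem 1. ∎

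## 5. Concluding remarks

In secure games, slow near-best-response play has an exact limit set, and the robust cycle describes it. This confirms the interpretation proposed by Walunj et al. in their discontinuous examples and in Baire-generic secure games. In particular, a generic secure game has an EC or a pure Nash equilibrium. The proofs also explain the product structure of the EC: memory allows players to combine opponents' actions from different dates.

The results have three limits. First, they identify which profiles are approached infinitely often, and some of these may be approached very rarely. Second, the counterexamples in Theorem 2 use at least three players, so duopolies or particular games may allow faster schedules and shorter memories. Third, the genericity in Theorem 3 refers to uniform perturbations of payoffs. Within a given parametric family, agreement between ECs and robust cycles must be checked directly, as in Propositions 1 and 2.
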